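\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Th}{\Theta_{\mathrm e}}
\newcommand{\al}{\bs{\alpha}_{\mathrm e}}
\newcommand{\om}{\bs{\omega}_{\mathrm e}}
\newcommand{\ue}{\bs{u}_{\mathrm e}}
\newcommand{\qe}{\bs{q}_{\mathrm e}}
\newcommand{\nv}{\bs{n}_{\mathrm e}}
\newcommand{\s}{\bs{s}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Stability Proof for a Class of\\ Axis--Angle Attitude Control Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the global asymptotic stability theorem of Gon\c{c}alves, Bena, and P\'erez-Arancibia for attitude control laws that scale the Euler axis by a differentiable extended class $\mathcal K$ function of the rotation error. The proof uses an energy known from the theory of Hessian-driven damping, whose decay rate along the \emph{closed-loop} (CL) dynamics is a sum of two squares and is computed in one line. No matrix test is needed, and the original inequality between the controller gains disappears: any three positive gains suffice. We also show that the rotation error can reach the excluded endpoint of its range $[0,2\pi)$, a case that the original proof does not treat. Our argument covers all motions that remain in this range and, with the angle read modulo $2\pi$, all other motions as well.
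\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontinuous} time-invariant feedback cannot make an attitude of a rigid body globally asymptotically stable \cite{Bhat}. Controllers intended for large rotations therefore rely on switching \cite{Mayhew} or on error coordinates that have a discontinuity. Gon\c{c}alves, Bena, and P\'erez-Arancibia took the second route with laws built directly on the Euler axis and angle of the attitude error. They studied two such laws in \cite{GBP1}. In \cite{GBP2}, they allowed the axis to be scaled by an extended class $\mathcal K$ function of the angle and added the derivative of the scaled axis to the feedback. The resulting law has three gains, $k_\alpha$, $k_\delta$, and $k_\omega$. Their main result, \cite[Theorem~1]{GBP2}, asserts global asymptotic stability of the \emph{closed-loop} (CL) equilibrium, for error angles in $[0,2\pi)$, when
\begin{equation}
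k_\delta>0,\qquad k_\omega>0,\qquad k_\alpha>\tfrac14 k_\delta k_\omega .
\label{eq:oldgains}
\end{equation}

The proof in \cite{GBP2}, which is the only one we know of, finds the eigenvalues of one quadratic form, expands that form, differentiates it term by term, cancels the derivatives of the axis and of the scaling function, and tests a second quadratic form for definiteness. Without the derivative feedback, the mechanical energy and LaSalle's principle can be used instead, as done for linear scaling in \cite{Stadler}. With that feedback, however, the mechanical energy can increase (see Section~\ref{sec:discussion}).

In this letter, we replace the calculation in \cite{GBP2} with the single identity \eqref{eq:identity}, from which stability and convergence follow directly for all positive gains. We also address a point left open in \cite{GBP2}: the error angle can reach $2\pi$ in finite time, so a statement about every initial state must say how such a motion continues. We read the angle modulo $2\pi$, which keeps it in the prescribed range and leaves all other motions unchanged.

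The Lyapunov function that we use is that of \cite{GBP2}, rescaled and with one coefficient changed. The choice of coefficient is not ours. For the Hilbert-space equation $\ddot x+a\dot x+b\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$, Alvarez, Attouch, Bolte, and Redont \cite{AABR} introduced the energy
\begin{equation}
\tfrac12\|\dot x+b\nabla\Phi(x)\|^2+(1+ab)\Phi(x)
\label{eq:din}
\end{equation}
and a first-order formulation that does not contain the Hessian. In attitude control, a similar reweighting of the potential to cancel a cross term appears in \cite{Wen}, and checking that a Lyapunov function drops at each jump is standard \cite{Mayhew}. Our contribution is to recognize this structure in the laws of \cite{GBP2} and to handle the endpoint $2\pi$. We use no theorem from any of these works.

\vspace{1ex}
\textit{\textbf{Notation---}}
\begin{enumerate}
\item Vectors, matrices, and quaternions are set in bold. The Euclidean norm is $\|\cdot\|$ and the quaternion product is $\otimes$.
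\item The unit spheres of $\mathbb R^3$ and $\mathbb R^4$ are $\mathcal S^2$ and $\mathcal S^3$. The identity quaternion is $\bs 1=[1~0~0~0]^T$.
\item An extended class $\mathcal K$ function is a continuous, strictly increasing $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$.
\item The one-sided limits of $f$ at $t$ are $f(t^-)$ and $f(t^+)$.
\end{enumerate}

\section{Background}

Consider a rigid body with inertia matrix $\bs J$, attitude quaternion $\bs q$, and body-frame angular velocity $\bs\omega$. Under a torque $\bs\tau$, it obeys
\begin{equation}
\dot{\bs q}=\frac12\,\bs q\otimes\begin{bmatrix}0\\ \bs\omega\end{bmatrix},
\qquad
\bs J\dot{\bs\omega}=\bs\tau-\bs\omega\times\bs J\bs\omega .
\label{eq:plant}
\end{equation}
Let $\bs q_{\mathrm d}$ be the reference attitude and $\bs\omega_{\mathrm d}$ its angular velocity, expressed in the frame of the body. The tracking errors are $\om=\bs\omega_{\mathrm d}-\bs\omega$ and
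\[
\qe=\bs q^{-1}\otimes\bs q_{\mathrm d}
=\begin{bmatrix}m_{\mathrm e}\\ \nv\end{bmatrix}
=\begin{bmatrix}\cos(\Th/2)\\ \ue\sin(\Th/2)\end{bmatrix},
\quad \ue\in\mathcal S^2 .
\]
As in \cite{GBP2}, the pair $\{\Th,\om\}$ ranges over
\[
\D=[0,2\pi)\times\mathbb R^3,
\]
which amounts to requiring $\qe\neq-\bs 1$. The quaternion $\qe$ determines $\Th$, and it determines $\ue$ unless $\Th=0$.

\section{Stability of Axis--Angle Attitude Control}

\subsection{The Class of Control Laws}

Fix an extended class $\mathcal K$ function $\gamma$ and define the scaled Euler axis $\al=\gamma(\Th)\ue$. The law of \cite{GBP2} is
\begin{equation}
\bs\tau=\bs J\left(k_\alpha\al+k_\delta\dot{\bs\alpha}_{\mathrm e}+k_\omega\om+\dot{\bs\omega}_{\mathrm d}\right)+\bs\omega\times\bs J\bs\omega .
\label{eq:law}
\end{equation}
This torque involves $\gamma'$, so, as is implicit in \cite{GBP2}, we take $\gamma$ to be differentiable on $[0,2\pi)$. Then $\al$ is a differentiable function of $\qe\neq-\bs 1$. This includes the point $\qe=\bs 1$, near which $\al=2\gamma'(0)\nv+o(\|\nv\|)$.

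\subsection{Closed-Loop Dynamics and Their Solutions}
\label{sec:solutions}

Combining \eqref{eq:plant} and \eqref{eq:law} gives the autonomous system
\begin{subequations}\label{eq:cl}
\begin{align}
\dot{\bs q}_{\mathrm e}&=\frac12\begin{bmatrix}0\\ \om\end{bmatrix}\otimes\qe,
\label{eq:kin}\\
\frac{d}{dt}\left(\om+k_\delta\al\right)&=-k_\alpha\al-k_\omega\om .
\label{eq:dyn}
\end{align}
\end{subequations}
These are equations (7a)--(7b) of \cite{GBP2}, with $\dot{\bs\alpha}_{\mathrm e}$ left unexpanded and moved to the left side. For $k_\alpha>0$, the only fixed point is $\{\Th,\om\}=\{0,\bs 0\}$, because \eqref{eq:kin} forces $\om=\bs 0$ and \eqref{eq:dyn} then forces $\al=\bs 0$.

It can happen that $\Th(t_1^-)=2\pi$ at a finite time $t_1$ (see Section~\ref{sec:example}). The body then has the reference attitude, whose angle in $[0,2\pi)$ is $0$. Accordingly, the motion continues from $\Th(t_1)=0$, with $\om$ continuous. We call this event a \emph{wrap}; it changes the coordinates but not the physical state. A \emph{solution} is a motion in $\D$ that has finitely many wraps, possibly none, in each compact subinterval of its time domain and satisfies \eqref{eq:cl} between them. In particular, every ordinary solution of \eqref{eq:cl} in $\D$ is a solution in this sense.

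\subsection{Stability Analysis}

\noindent\textbf{Theorem 1.} Let the references be smooth and bounded, let $\gamma$ be an extended class $\mathcal K$ function that is differentiable on $[0,2\pi)$, and let $k_\alpha,k_\delta,k_\omega>0$. Then, with solutions understood as in Section~\ref{sec:solutions}, the fixed point $\{0,\bs 0\}$ of \eqref{eq:cl} is globally asymptotically stable on $\D$. That is, it is Lyapunov stable and, for every initial state in $\D$ and every initial axis in $\mathcal S^2$, solutions exist, extend to $[t_0,\infty)$, and converge to it. In particular, this holds under \eqref{eq:oldgains}.

\vspace{1ex}
\noindent\textit{Proof.} Put $\s=\om+k_\delta\al$ and $\kappa=k_\alpha+k_\delta k_\omega$, and define
\begin{equation}
V=\tfrac12\|\s\|^2+\kappa U(\Th),\qquad U(\Theta)=\int_0^{\Theta}\gamma(\phi)\,d\phi .
\label{eq:V}
\end{equation}

\textit{(i) Decay.} For $\Th>0$, the first row of \eqref{eq:kin} gives $\dot\Theta_{\mathrm e}=\ue^T\om$, so $\dot U=\al^T\om$. This last equality also holds at $\Th=0$, since $0\le U\le\Th\gamma(\Th)=o(\|\nv\|)$ there. Hence, by \eqref{eq:dyn},
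\begin{equation}
\boxed{\begin{aligned}
\dot V&=-(\om+k_\delta\al)^T(k_\alpha\al+k_\omega\om)+\kappa\,\al^T\om\\
&=-k_\omega\|\om\|^2-k_\alpha k_\delta\,\gamma^2(\Th).
\end{aligned}}
\label{eq:identity}
\end{equation}

\textit{(ii) Wraps.} Before a wrap at $t_1$, $U$ tends to $U(2\pi)$ from below, so $\dot U\ge0$ along a sequence of times increasing to $t_1$. Since
\begin{equation}
\|\s\|^2=\|\om\|^2+2k_\delta\dot U+k_\delta^2\gamma^2(\Th),
\label{eq:square}
\end{equation}
we have $\|\s\|\ge\|\om\|$ at those times. The limit $V(t_1^-)$ exists by \eqref{eq:identity}, and $V(t_1)=\frac12\|\om(t_1)\|^2$, so
\begin{equation}
V(t_1^-)\ge V(t_1)+\kappa U(2\pi).
\label{eq:drop}
\end{equation}
Thus $V$ never increases and, as $V\geq0$, a solution wraps at most $V(t_0)/(\kappa U(2\pi))$ times. The Appendix uses this bound to check that solutions exist and extend to $[t_0,\infty)$.

\textit{(iii) Conclusion.} Because $U$ is continuous and strictly increasing on $[0,2\pi]$, with $U(0)=0$, and $\om=\s-k_\delta\al$, a sequence of states tends to $\{0,\bs 0\}$ if and only if $V$ tends to $0$ along it. Since $V$ never increases, the fixed point is stable. Moreover, the right side of \eqref{eq:identity} has a finite integral over $[t_0,\infty)$, so it tends to $0$ along some sequence $t_j\to\infty$. Along this sequence, $\om\to\bs 0$ and $\Th\to0$, whence $V(t_j)\to0$. By monotonicity, $V(t)\to0$, and therefore $\{\Th,\om\}\to\{0,\bs 0\}$. \hfill$\square$

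\subsection{Discussion}
\label{sec:discussion}

For motions that stay in $\D$ for all time without wrapping, which are the ones that the argument in \cite{GBP2} addresses, steps (i) and (iii) are the entire proof. They involve neither $\dot{\bs u}_{\mathrm e}$ nor $\gamma'$, and they need no matrix and no invariance principle. Step (ii) and the Appendix deal with questions that the original proof does not take up.

The identity \eqref{eq:identity} also explains the origin of \eqref{eq:oldgains}. Replacing the weight $\kappa$ in \eqref{eq:V} with a constant $c$ adds the term $(c-\kappa)\al^T\om$ to $\dot V$. The result is negative definite exactly when
\[
(c-\kappa)^2<4k_\alpha k_\delta k_\omega .
\]
Up to the factor $1/k_\alpha$, the function used in \cite{GBP2} is the one with $c=k_\alpha$, for which this inequality reads $k_\alpha>k_\delta k_\omega/4$. The choice $c=\kappa$ removes the cross term; it corresponds to \eqref{eq:din} with $\Phi=k_\alpha U$, $a=k_\omega$, and $b=k_\delta/k_\alpha$. The remaining requirement $k_\alpha>0$ cannot be dropped, since for $k_\alpha=0$ every state with $\om=\bs 0$ is a fixed point.

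The still simpler candidate $E=\frac12\|\om\|^2+k_\alpha U$ does not work. For $\Th>0$, the vector part of \eqref{eq:kin}, $2\dot{\bs n}_{\mathrm e}=m_{\mathrm e}\om+\om\times\nv$, yields
\begin{equation}
2\dot{\bs u}_{\mathrm e}=\cot\frac{\Th}{2}\left[\om-(\ue^T\om)\ue\right]+\om\times\ue .
\label{eq:axis}
\end{equation}
Hence, at a state with $\om\perp\ue$ and $\om\ne\bs 0$,
\[
\dot E=-\left[k_\omega+\frac{k_\delta}{2}\gamma(\Th)\cot\frac{\Th}{2}\right]\|\om\|^2 .
\]
For any positive gains, this is positive when $\Th$ is close to $2\pi$.

Finally, the decay of $V$ is not tied to wrapping. Suppose that $\qe$ is instead allowed to pass continuously through $-\bs 1$, with $\om$ continuous, at finitely many instants in each bounded interval. At such an instant $t_1$, we have $\dot U\ge0$ along a sequence increasing to $t_1$ and $\dot U\le0$ along one decreasing to $t_1$. Then \eqref{eq:square} gives $V(t_1^+)\le V(t_1^-)$, so step (iii) also applies to every motion of this kind defined on $[t_0,\infty)$.

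\section{An Analytical Example}
\label{sec:example}

To see that a continuation rule is necessary, take $\gamma(\Theta)=\Theta$ and $k_\alpha=k_\delta=k_\omega=1$, which satisfy \eqref{eq:oldgains}. For rotations about a constant axis, $\om=\dot\Theta_{\mathrm e}\ue$, and \eqref{eq:cl} reduces to
\[
\ddot\Theta_{\mathrm e}+2\dot\Theta_{\mathrm e}+\Th=0 .
\]
Starting from $\Th(0)=\pi$ and $\dot\Theta_{\mathrm e}(0)=4\pi$, the angle equals $\pi(1+5t)e^{-t}$ as long as it is below $2\pi$. At $t=1$, this expression equals $6\pi/e>2\pi$, so the angle reaches $2\pi$ earlier.

Thus, without wraps, $\D$ is not forward invariant. The proof in \cite{GBP2} passes over this possibility when it declares its Lyapunov function proper on $\D$. That function, like \eqref{eq:V}, stays bounded as $\Th\to2\pi$ with $\om$ fixed, so its large sublevel sets are not compact in $\D$. Step (ii) takes the place of properness.

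\section{Conclusion}

The stability of the axis--angle laws of \cite{GBP2} follows from one energy identity, obtained by keeping $\om+k_\delta\al$ as a single variable and weighting the potential by $k_\alpha+k_\delta k_\omega$. For the ideal CL model, with differentiable $\gamma$ and the error angle read modulo $2\pi$, this gives global asymptotic stability for all positive gains. As far as stability of that model is concerned, the three gains can therefore be tuned independently.

\appendix[Existence and Continuation of Solutions]

Substituting $\om=\s-k_\delta\al$ turns \eqref{eq:cl} into a system for $(\qe,\s)$ with a continuous vector field on $(\mathcal S^3\setminus\{-\bs 1\})\times\mathbb R^3$. By Peano's theorem, a continuous vector field has a local integral curve through every point. Along such a curve, $\al$ and hence $\om$ are differentiable. Uniqueness is not needed, since our arguments apply to every solution.

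Consider a solution without wraps on a bounded interval $[t_0,t_1)$. We have
\[
\dot{\s}=-k_\omega\s+(k_\delta k_\omega-k_\alpha)\al,\qquad \|\al\|\le\gamma(2\pi),
\]
so $\s$, $\dot{\s}$, $\om$, and $\dot{\bs q}_{\mathrm e}$ are bounded. Therefore, $\s$ and $\qe$ have limits at $t_1$. If $\qe(t_1^-)\ne-\bs 1$, Peano's theorem continues the solution.

Otherwise, $\Th(t_1^-)=2\pi$, and we must show that $\om$ has a limit. Put $p=\ue^T\s$. The component of $\om$ orthogonal to $\ue$ is $\s-p\ue$, and $\om\times\ue$ is orthogonal to $\s$. Hence, by the kinematic formula \eqref{eq:axis},
\[
\dot p=\frac12\cot\frac{\Th}{2}\,\|\s-p\ue\|^2+\ue^T\dot{\s}.
\]
Near $t_1$, the first term on the right is nonpositive, while $p$ and the second term are bounded. So the first term is integrable up to $t_1$, and $p$ has a limit. Then $\|\s-p\ue\|^2=\|\s\|^2-p^2$ has a limit too. This limit is $0$, because $2\pi-\Th=O(t_1-t)$ makes $\cot(\Th/2)$ nonintegrable.

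Also, $\dot\Theta_{\mathrm e}=p-k_\delta\gamma(\Th)$ has a limit, which is nonnegative because $\Th$ tends to $2\pi$ from below. Thus $p(t_1^-)\ge k_\delta\gamma(2\pi)>0$, and $\ue\to\s(t_1^-)/p(t_1^-)$. Consequently, $\om=\s-k_\delta\gamma(\Th)\ue$ converges, and the solution continues through a wrap.

By \eqref{eq:identity} and \eqref{eq:drop}, which hold on any interval of existence, a solution has only finitely many wraps. If its time domain is bounded, the preceding argument, applied after the last wrap, extends it. Every maximal solution is therefore defined on $[t_0,\infty)$. \hfill$\square$

\end{document}
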